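# Queuing with Cheap Preemption: The Price of Restoring State and a Cube-Root Quantum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inference queue of Ni and Tripathi, resuming a preempted job takes server time equal to $\gamma$ times its memory footprint. The Gittins policy, which is optimal at $\gamma=0$, can be unstable for every $\gamma>0$. We determine what a small restoration cost does to the best achievable mean response time. We fix the load and assume that footprints grow at most polynomially. We also assume that service times have enough moments and a piecewise smooth hazard rate that is strictly decreasing or, as for the lognormal, rises and then decays. As $\gamma\to0$, the optimum over size-blind policies that start afresh in each busy period exceeds the cost-free Gittins value by $(K+o(1))\gamma^{2/3}$. The constant $K>0$ is an explicit expectation in the cost-free queue. It is attained by a new policy, Leapfrog, in which tied jobs overtake one another in staggered quanta of order $\gamma^{1/3}$. Under the same assumptions, the Multi-Level-Priority-Threshold (MLPT) policy loses at least order $\gamma^{1/2}$, however its thresholds are placed.

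## 1 Introduction

A request to a language model builds up a key-value cache as it runs. A scheduler that interrupts the request must later reload or recompute this cache, and the server does no useful work meanwhile. Ni and Tripathi [1] model this by the $M/G^g/1_\beta^C$ queue, in which the time to resume a job is $\gamma$ times its memory footprint.

When $\gamma=0$, the Gittins policy minimizes mean response time. It often shares the server among several jobs of equal age. Ni and Tripathi observe that this sharing needs infinitely many preemptions, so that with a strictly decreasing hazard rate the policy is unstable for every $\gamma>0$. They propose the MLPT policy instead, together with an empirical rule for its quantum that involves $\sqrt\gamma$.

This leaves a gap between $\gamma=0$ and $\gamma>0$. If restoration is cheap but not free, how much of the performance of Gittins must be lost, and what should replace the sharing of the server?

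The answer depends on separating two kinds of delay. Making a new arrival wait for the end of a quantum $\Delta$ costs order $\Delta$. Letting one of two tied jobs run ahead by $\Delta$ costs only order $\Delta^2$, since the two jobs remain almost equally promising. Restoration costs order $\gamma/\Delta$. MLPT incurs the first kind of delay, which leads to a square root. A policy that incurs only the second kind obtains a cube root.

### 1.1 Contributions

All results are for a fixed load $\rho<1$, under the assumptions and for the policy class of Section 2. They cover the lognormal simulation settings of [1], including the slowdown beyond the memory capacity.

We prove that the optimal mean response time is
$$T^*(\gamma)=T_0+K\gamma^{2/3}+o(\gamma^{2/3}),\qquad \gamma\to0,$$
where $T_0$ is the cost-free Gittins value and $K$ is given by (7) (Theorem 7). The lower bound holds for policies that use queue lengths, ages and randomization in any way.

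We construct the Leapfrog policy, which attains $K$. When $n$ jobs are tied at age $a$, it staggers their stopping points and uses a quantum close to
$$\Delta=\left(\frac{12\,n\,(1-\rho_a)\,M\,\gamma c(a)}{(n-1)^2\,|h'(a)|}\right)^{1/3}.\tag{1}$$
Here $\gamma c(a)$ is the restoration time, $h$ is the hazard rate, $\rho_a$ is the load truncated at age $a$, and $M$ is a weighted count of the jobs present.

Finally, we show that MLPT loses at least order $\sqrt\gamma$ for every choice of thresholds. In the lognormal settings of [1], its loss with equal quanta does not even tend to zero (Theorem 8).

### 1.2 Related Work

**Preemption Overhead.** Optimal $M/G/1$ scheduling with preemption delays was posed as an open problem by Scully [2]. Exact analyses exist for particular policies: SRPT [3], class-based priority [4], and MLPT [1]. Scully and Harchol-Balter [5] give a rule of thumb for spacing checkpoints. These works do not identify the loss that every policy must incur when the overhead is small.

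**The Gittins Policy.** Aalto, Ayesta and Righter [6] describe the Gittins policy for the hazard rates considered here. Our Lemma 1 specializes the work-integral and work-decomposition method of Scully, Grosof and Harchol-Balter [7, 8]; we include a short proof. Gast, Gaujal and Obrecht [9] show that restricting preemption to a fine grid of ages approximates Gittins, in a model where preemption takes no time.

**Small Switching Costs.** Cube-root laws are familiar from models of hysteresis [10] and transaction costs [11]. Replacing infinitely fast alternation by finite turns goes back at least to Gilbert's two-box search problem [12]. Our setting requires the best pattern for any number of tied jobs, and it must account for the effect of restorations on later arrivals.

## 2 System Model

### 2.1 Service Times and Restoration Cost

Jobs arrive in a Poisson process of rate $\lambda$ and have i.i.d. intrinsic sizes $L$. After $\ell_C$ units of work a job fills the memory, and its service rate drops from $1$ to $\beta\in(0,1]$. Its service time is therefore
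$$S=q(L),\qquad q(x)=x+(1/\beta-1)(x-\ell_C)^+ .$$
The *age* of a job is the service time it has received, excluding restorations.

The server holds the state of one job. Starting a new job is free. Resuming a job of age $a>0$ after another job has used the server requires an uninterrupted *restoration* of length $\gamma c(a)$. A footprint $g$ indexed by intrinsic work gives $c=g\circ q^{-1}$, and one indexed by age gives $c=g$. Constant overhead is also a special case.

**Assumption 1.** The load $\rho=\lambda\mathbb E[S]$ is less than $1$. The function $c$ is continuous, nondecreasing and positive on $(0,\infty)$. For some $p\ge1$, $c(a)=O(a^p)$ as $a\to\infty$, and $\mathbb E[S^{p+2}]<\infty$.

At each time a policy serves one job, restores one job, or idles, with finitely many changes in bounded time. It may randomize, but it learns a job's size only at completion. A policy is *admissible* if it starts afresh whenever a job arrives to an empty system and its busy period has finite mean. We write $T^*(\gamma)$ for the infimum of the mean response time $\mathbb E[T]$ over admissible policies.

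### 2.2 Job Sizes and the Gittins Schedule

Let $F$ be the distribution function of $S$. Put $\bar F=1-F$, $m(a)=\mathbb E[S\wedge a]$ and $\rho_a=\lambda m(a)$.

**Assumption 2.** $S$ is unbounded and has a density, with hazard rate $h$. There is an age $a^*\in[0,\infty)$ such that:

1. either $a^*=0$, or $a^*$ is the unique maximizer of $F(a)/m(a)$ on $(0,\infty)$;
2. on $[a^*,\infty)$, $h$ is right-continuous and strictly decreasing, and it has a bounded continuous derivative outside a finite set of *breakpoints*.

The slowdown preserves these shapes. We have $h(a)=h_L(a)$ for $a<\ell_C$ and $h(a)=\beta h_L(q^{-1}(a))$ afterwards, so $\ell_C$ is a breakpoint with a downward jump. Lomax and hyperexponential sizes thus satisfy Assumption 2 with $a^*=0$.

Lognormal sizes satisfy it with $a^*>0$ whenever $\ell_C$ is at least the mode of $h_L$. Indeed, $(F/m)'$ has the sign of $hm-F$, whose differential is $m\,dh$. This function rises from $0$ and then decreases strictly to $-1$, so it changes sign once. For the distribution $\mathrm{LogNormal}(5,0.9^2)$ used in [1], the mode of $h_L$ is below $\mathbb E[L]$.

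The *Gittins schedule* is the following cost-free rule. Jobs younger than $a^*$ have preemptive priority. They are served in order of arrival, each until it completes or reaches age $a^*$. When there are none, the youngest jobs share the server equally.

## 3 The Regret of a Scheduling Policy

In this section we write the excess response time of a policy as the integral of a nonnegative regret rate.

Let $\tilde h=F(a^*)/m(a^*)$ on $[0,a^*)$ and $\tilde h=h$ on $[a^*,\infty)$. By Assumption 2, $\tilde h$ is nonincreasing. Let $\nu$ be the finite measure on $(0,\infty]$ with $\nu((a,\infty])=\tilde h(a)$. A job of age $a$ expects to receive
$$w_y(a)=(m(y)-m(a))^+/\bar F(a)$$
further service before age $y$. By Fubini's theorem,
$$\int w_y(a)\,\nu(dy)=\frac1{\bar F(a)}\int_a^\infty\bar F(u)\tilde h(u)\,du=1-e(a),\tag{2}$$
where $e(a)=(\tilde h(0)m(a)-F(a))/\bar F(a)$ for $a<a^*$ and $e(a)=0$ otherwise. The function $e$ is continuous and nonnegative, and it is positive exactly on $(0,a^*)$.

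For $x\in[0,\infty]$ define
$$r(a,x)=e(a)+\int_{(a,x]}\frac{w_y(a)}{1-\rho_y}\,\nu(dy),\qquad \mu(a)=r(a,\infty).$$
Then $\mu$ is continuous, $0\le r(a,x)\le\mu(a)$, and $1\le\mu\le1/(1-\rho)$ by (2).

Let $a_j(t)$ be the age of job $j$. Let $x(t)$ be the age of the job in service, with $x(t)=\infty$ during restoration or idling. A job is *waiting* if it is present and not receiving service, so a job being restored is waiting. The *regret rate* is
$$R(t)=\sum_{j\text{ waiting}}r(a_j(t),x(t)).$$
For a busy period $[0,\tau]$, let $\mathcal R=\int_0^\tau R(t)\,dt$, and let $U$ be the time spent without service. Since $\mu\ge1$, we have $U\le\mathcal R$.

**Lemma 1 (Regret and response time).** *The mean response time of the Gittins schedule is*
$$T_0=\int\frac{\mathbb E[(S\wedge y)^2]}{2(1-\rho_y)}\,\nu(dy)+\int_0^{a^*}e(a)\bar F(a)\,da .$$
*Every admissible policy with $\mathbb E[T]<\infty$ satisfies*
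$$\frac{(1-\rho)\mathbb E[\mathcal R]}{1+\lambda\mathbb E[\mathcal R]}\ \le\ \mathbb E[T]-T_0\ \le\ (1-\rho)\mathbb E[\mathcal R].\tag{3}$$

*Proof.* Let the busy period contain $N$ jobs, arriving at times $t_j$. Summing over the jobs present, put
$$V_y=\sum_j(S_j\wedge y-a_j)^+,\qquad W_y=\sum_jw_y(a_j).$$
The process $V_y$ starts and ends at zero. It jumps by $S_j\wedge y$ at $t_j$ and decreases at unit rate exactly when $x(t)<y$. Following $V_y^2$ through the busy period gives
$$2\int_0^\tau V_y\mathbf 1\{x<y\}\,dt=\sum_{j\le N}\left[2V_y(t_j-)(S_j\wedge y)+(S_j\wedge y)^2\right].$$

Take expectations, using Poisson arrivals and Wald's identity. Given the observed history, $V_y(t)$ has mean $W_y(t)$. By (2), $\mathbb E\int_0^\tau W_y\,dt$ is finite for $\nu$-almost every $y$. We can therefore rearrange to get
$$(1-\rho_y)\,\mathbb E\int_0^\tau W_y\,dt=\tfrac12\mathbb E[N]\,\mathbb E[(S\wedge y)^2]+\mathbb E\int_0^\tau W_y\mathbf 1\{y\le x\}\,dt .$$
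Only waiting jobs contribute to the last term.

By (2), the number of jobs present is $\int W_y\,\nu(dy)+\sum_je(a_j)$. Jobs in service contribute $\mathbb E[N]\int e\bar F$ to the expected time integral of the second sum. The expected total response time in a busy period is thus $\mathbb E[N]T_0+\mathbb E[\mathcal R]$, and
$$\mathbb E[T]=T_0+\mathbb E[\mathcal R]/\mathbb E[N].$$

From $\mathbb E[N]=1+\lambda\mathbb E[\tau]$ and $\mathbb E[\tau]=\mathbb E[N]\mathbb E[S]+\mathbb E[U]$ we get $\mathbb E[N]=(1+\lambda\mathbb E[U])/(1-\rho)$. Since $0\le U\le\mathcal R$, this proves (3). The same computation applies to the Gittins schedule, with $x(t)$ the common age of the jobs in service, and there $R=0$. ∎

The regret is quadratic for jobs of nearly equal age. Put
$$b(a)=|h'(a)|/(1-\rho_a).$$
Let $(u,v)\subset(a^*,\infty)$ contain no breakpoint, and let $x\in(u,v)$. For $a\le y\le x$ we have $(y-a)\bar F(x)/\bar F(a)\le w_y(a)\le y-a$. Hence
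$$r(a,x)\ge\frac{\bar F(x)}{\bar F(a)}\cdot\frac{(x-a\vee u)^2}{2}\inf_{(u,v)}b\qquad(a\le x),\tag{4}$$
$$r(a,x)\le\frac{(x-a)^2}{2}\sup_{(u,v)}b\qquad(u\le a\le x).\tag{5}$$

**Lemma 2 (Small regret forces the Gittins schedule).** *Fix finitely many jobs, with their arrival times and sizes, and a horizon $B$. Consider a sequence of schedules with $\int_0^BR\,dt\to0$. Along a subsequence, the ages converge uniformly on $[0,B]$. Every such limit follows the Gittins rule, except that when $a^*>0$ new jobs may be started in a different order.*

*Proof.* Set each age to $0$ before arrival and to $S_j$ after departure. Ages are 1-Lipschitz, so the Arzelà–Ascoli theorem gives a convergent subsequence. Write $a_j$ for the limits.

Suppose job $j$ is present at time $t<B$ in the limit, meaning that it has arrived and $a_j(t)<S_j$. Then it is present on a right neighborhood of $t$ in all late schedules of the subsequence. Any activity whose regret rate is bounded below on this neighborhood takes vanishing time. So on a small enough right neighborhood:

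1. The ages grow at total rate $1$, because $\mu\ge1$.
2. If $0<a_j(t)<a^*$, then $a_j$ grows at rate $1$, because $r(a,x)\ge e(a)$.
3. If $a_i(t)>a_j(t)\vee a^*$, then $a_i$ is constant. Indeed, choose $a_j(t)\vee a^*<y_1<y_2<a_i(t)$. For $a$ near $a_j(t)$ and $x\ge y_2$, we have $r(a,x)\ge w_{y_1}(a)\,\nu((y_1,y_2])$, which is bounded away from zero.

A Lipschitz function has zero derivative almost everywhere on each of its level sets. So no service is given at ages $0$ and $a^*$ themselves. While a job younger than $a^*$ is present, properties 1 and 3 then force service at an age in $(0,a^*)$. By property 2, that job runs until it completes or reaches $a^*$.

At other times, only the youngest jobs are served. Between arrivals and departures this gives $a_j(t)=a_j(t_0)\vee\min_ia_i(t)$ for $t\ge t_0$, with the minimum over jobs present. Together with property 1, this is equal sharing among the youngest. ∎

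## 4 Scheduling Design

### 4.1 Sharing the Server among Tied Jobs

Estimates (4) and (5) lead to a deterministic problem. In a *crossing*, $n$ coordinates $x_1,\dots,x_n$ move from $0$ to $D$, one at a time and at unit speed, during the time interval $[0,nD]$. Let $i(t)$ be the coordinate moving at time $t$. A *step* is a maximal interval on which $i(t)$ is constant. The *disorder* of the crossing is
$$\mathcal I=\frac12\int_0^{nD}\sum_j\big((x_{i(t)}-x_j)^+\big)^2\,dt .$$

The *leapfrog crossing* with quantum $\Delta$ is defined by the points $z_l=\min(l^+\Delta/n,\,D)$, $l\in\mathbb Z$. Its $l$th step, for $l=1,2,\dots$, moves coordinate $l\bmod n$ from $z_{l-n}$ to $z_l$. Thus the last coordinate passes all the others and stops $\Delta/n$ ahead of the leader. Every step of a coordinate, other than its first and last, has length $\Delta$.

**Lemma 3 (Optimal crossing).** *Let $n\ge2$ and $A_n=(n-1)^2/(24n)$.*

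1. *Every crossing with $k$ steps has $\mathcal I\ge nD\,A_n\,(nD/k)^2$.*
2. *The leapfrog crossing has $\mathcal I\le nD\,A_n\,\Delta^2$.*

*Proof.* Let $y_j=x_j-t/n$. These sum to zero and vanish at both ends of the crossing. For a pair $i,j$, with $\xi=x_i-x_j$,
$$(\xi^+)^2dx_i+(\xi^-)^2dx_j=\tfrac12\xi^2(dx_i+dx_j)+d\big(|\xi|^3/6\big).$$
The last term integrates to zero. Summing over pairs gives
$$\mathcal I=\frac14\int\sum_j(y_{i(t)}-y_j)^2\,dt=\frac14\int\Big(ny_{i(t)}^2+\sum_jy_j^2\Big)dt .$$
We also have
$$0=\sum_j\int y_j^2\,dy_j=\int y_{i(t)}^2\,dt-\frac1n\int\sum_jy_j^2\,dt .$$
Therefore $\mathcal I=\frac n2\int y_{i(t)}^2\,dt$.

On a step of length $\ell$, the function $y_{i(t)}$ is affine with slope $(n-1)/n$. The integral of its square is at least $(n-1)^2\ell^3/(12n^2)$. Summing over steps and using convexity, $\mathcal I\ge A_n\sum\ell^3\ge A_n(nD)^3/k^2$.

During step $l$ of the leapfrog crossing, the other coordinates are at $z_{l-1},\dots,z_{l-n+1}$. We have $z_l-z_{l-j}\le j\Delta/n$ and $\sum_l(z_l-z_{l-j})=jD$. Hence
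$$\mathcal I\le\frac16\sum_{j=1}^{n-1}\sum_l(z_l-z_{l-j})^3\le\frac{D\Delta^2}{6n^2}\sum_{j=1}^{n-1}j^3=nD\,A_n\Delta^2.\qquad∎$$

Disorder must be balanced against restoration. For $A,Q\ge0$ let $\psi(A,Q)=3(AQ^2/4)^{1/3}$. Then
$$\inf_{\Delta>0}\big(A\Delta^2+\gamma Q/\Delta\big)=\gamma^{2/3}\psi(A,Q),\tag{6}$$
and for $A,Q>0$ the minimizer is $\Delta=(\gamma Q/(2A))^{1/3}$.

Now consider a busy period $[0,B]$ of the Gittins schedule. At time $t$, suppose $n$ jobs of age $a$ share the server, and let $M(t)=\sum_j\mu(a_j(t))$, summed over all jobs present. Put $\kappa(t)=0$ if $n=1$, and otherwise
$$\kappa(t)=\psi\big(A_nb(a),\,c(a)M(t)\big)=\left(\frac{9\,(n-1)^2\,|h'(a)|\,c(a)^2M(t)^2}{32\,n\,(1-\rho_a)}\right)^{1/3}.$$
Our constant is
$$K=(1-\rho)\,\mathbb E[\Lambda],\qquad\Lambda=\int_0^B\kappa(t)\,dt.\tag{7}$$
Equivalently, $\lambda K$ is the stationary mean of $\kappa$ in the cost-free queue.

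Call a time in $(0,B)$ *regular* unless a job arrives or departs, the set of jobs in service changes, or the age in service equals $a^*$ or a breakpoint. All but finitely many times are regular. Almost surely no arrival coincides with a departure of the Gittins schedule, and we assume this below.

### 4.2 A Lower Bound for All Policies

**Lemma 4.** *Let $\gamma\to0$ along a sequence, and choose an admissible policy for each $\gamma$. Then $\liminf\gamma^{-2/3}\mathbb E[\mathcal R]\ge\mathbb E[\Lambda]$.*

*Proof.* *Step 1: coupling.* Use the same arrival times for all policies. Let $S_1,S_2,\dots$ be the sizes in the Gittins schedule, and let $N_0$ be the number of jobs in its busy period. If $a^*=0$, give job $j$ size $S_j$ under every policy, and let $\mathcal E$ be the whole sample space.

If $a^*>0$, fix $\varepsilon\in(0,a^*)$. Give job $j$ size $S_j$ if $S_j\le\varepsilon$. Every other job receives its size upon reaching age $\varepsilon$, namely the first unused term of $(S_i)$ that exceeds $\varepsilon$. These terms are i.i.d. with the law of $S$ given $S>\varepsilon$, independently of the positions and values of the other terms. Since the policies are size-blind, each system has the correct law. Let $\mathcal E$ be the event that $S_1,\dots,S_{N_0}$ all exceed $\varepsilon$.

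On $\mathcal E$, no policy empties the system at a time $t<B$. If it did so after $i$ arrivals, it would have performed $S_1+\dots+S_i\le t$ units of service, contradicting $t<B$. So $\mathcal R\ge\int_0^BR\,dt$.

We will show that, on $\mathcal E$,
$$\liminf\gamma^{-2/3}\mathcal R\ge\Lambda.\tag{8}$$
Fatou's lemma then gives the lower bound $\mathbb E[\Lambda\mathbf 1_{\mathcal E}]$, and letting $\varepsilon\downarrow0$ proves the lemma.

*Step 2: convergence.* Fix an outcome in $\mathcal E$ and a subsequence attaining the limit inferior in (8). We may assume that this limit is finite, so $\mathcal R\to0$.

When $a^*>0$, give the unused sizes among $S_1,\dots,S_{N_0}$ arbitrarily to those of the first $N_0$ jobs that have not reached age $\varepsilon$ by time $B$. This changes nothing on $[0,B]$. Pass to a subsequence on which the assignment of sizes is constant.

Now apply Lemma 2. If $a^*>0$, each job in the limit passes age $\varepsilon$ before the next one starts. So the $i$th job started has size $S_i$. In either case, after relabeling, the ages converge uniformly on $[0,B]$ to those of the Gittins schedule.

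*Step 3: local cost.* Let $I$ be a compact interval of regular times on which a set $J$ of $n\ge2$ jobs shares the server in the Gittins schedule. Let their age go from $u$ to $v$, so that $|I|=n(v-u)$. Let $b_I$ and $M_I$ be the minima of $b$ on $[u,v]$ and of $M$ on $I$.

The same jobs share the server on a neighborhood of $I$. By uniform convergence, every time at which a job of $J$ has age in $(u,v)$ under the policy lies within $o(1)$ of $I$. At such times, all jobs present on $I$ in the Gittins schedule are present under the policy, and the ages in $J$ differ by $o(1)$.

Clip the ages of the jobs in $J$ to $[u,v]$, and delete the times at which no clipped age moves. The result is a crossing with $D=v-u$ and some number $k$ of steps. Put $\Delta=|I|/k$. By (4) and Lemma 3, the regret accumulated during these steps is at least
$$(1-o(1))\,|I|\,A_nb_I\Delta^2 .$$

Each step other than a job's first is preceded by a restoration of that job at an age in $(u,v)$. These $k-n$ restorations each last at least $\gamma c(u)$ and have regret rate at least $(1-o(1))M_I$. They contribute at least
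$$(1-o(1))\,|I|\,\gamma c(u)M_I/\Delta-O(\gamma).$$

By (6), the regret accumulated within $o(1)$ of $I$ is at least
$$(1-o(1))\,\gamma^{2/3}\,|I|\,\psi\big(A_nb_I,\,c(u)M_I\big)-O(\gamma).$$
These bounds add over any finite family of disjoint intervals $I$. The quantities $b$, $c$ and $M$ are continuous along each interval of regular times with $n\ge2$. So the supremum of the resulting Riemann sums is $\Lambda$, which proves (8). ∎

### 4.3 Mean Response Time of the Leapfrog Policy

Let $\omega=\gamma^{1/4}$ and $u_{\max}=a^*+\gamma^{-2/(3p)}$. Take $\gamma\le1$ small enough that all breakpoints lie below $u_{\max}$. The *thresholds* are the points $a^*+i\omega<u_{\max}$ for $i\ge0$, the breakpoints, and $u_{\max}$.

The thresholds divide the ages into a *first level* $[0,a^*)$, which is empty if $a^*=0$, finitely many *middle levels* $[u,v)$, and a *last level* $[u_{\max},\infty)$. In a fixed state, the width $\omega$ is much larger than the quantum.

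> **Algorithm 1: Leapfrog.** While the system is nonempty, find the level containing the youngest job and take the action below that applies. Restore a job before serving it when needed.
>
> 1. **First or last level.** Serve the earliest arrival in the level until it completes or leaves the level.
> 2. **Clean-up.** If the level is a middle level $[u,v)$ containing a job of age greater than $u$, serve one such job until it reaches $v$.
> 3. **Pass.** Otherwise the middle level $[u,v)$ contains $n$ jobs, all of age $u$. If $n=1$, serve the job to age $v$ in one step. If $n\ge2$, take the jobs to age $v$ by the leapfrog crossing with
> $$\Delta=\left(\frac{\gamma c(v)M}{2A_n\bar b}\right)^{1/3},\qquad\bar b=\sup_{(u,v)}b,\qquad M=\sum_{j\text{ present}}\mu(a_j),$$
> computed at the start of the pass.
>
> Abandon a clean-up or pass as soon as a job arrives or departs. If a restoration is then in progress, finish it first.

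Call a step *full* if it is neither the first nor the last planned step of its job in the pass, and it is not abandoned. A full step has length $\Delta$. Call a restoration *exceptional* if it does not precede a full step. Below, $\lesssim$ hides constants that depend only on $\lambda$, $F$, $c$ and $p$.

**Lemma 5 (Stability of Leapfrog).** *There is a function $Z$ of the arrival times and sizes, not depending on $\gamma$, with $\mathbb E[Z^{p+2}]<\infty$ and the following property. For all small $\gamma$, the busy period of Leapfrog satisfies $\sum_{j\le N}(1+S_j)\le Z$ and $\tau\lesssim Z$, and it contains $\lesssim Z/\omega$ exceptional restorations. In particular, Leapfrog is admissible and has finite mean response time.*

*Proof.* Let $Y(t)=\sum(1+S_j)$ over the jobs that have arrived by time $t$. Each arrival or departure causes at most one step or clean-up to be abandoned. In each middle level, a job finishes at most one first step, and at most one last step or clean-up. It is restored at most once in the last level and never in the first. Job $j$ visits $\lesssim(1+S_j)/\omega$ levels. So the number of exceptional restorations begun by time $t$ is $\lesssim Y(t)/\omega$.

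Every restoration lasts at most $\gamma c(u_{\max})\lesssim\gamma^{1/3}$. For full steps, the restoration time per unit of service is at most
$$\gamma c(v)/\Delta=(\gamma c(v))^{2/3}(2A_n\bar b/M)^{1/3}\lesssim\gamma^{2/9},$$
because $b$ is bounded and $A_n\le n\le M$. The total restoration time up to $t$ is therefore $\lesssim\gamma^{1/12}Y(t)$.

Fix $\eta>0$ with $\lambda\mathbb E[S+\eta(1+S)]<1$. For small $\gamma$, the restoration time up to $t$ is at most $\eta Y(t)$. Leapfrog never idles, so $\tau$ is at most the busy period $\bar B$ of an ordinary $M/G/1$ queue with the same arrivals and sizes $S_j+\eta(1+S_j)$.

Let $Z=Y(\bar B)$, so that $\eta Z\le\bar B\le(1+\eta)Z$. A stable $M/G/1$ busy period has a finite moment of order $s\ge1$ whenever the service time does [13]. Hence $\mathbb E[Z^{p+2}]<\infty$. ∎

**Lemma 6 (Regret of Leapfrog).** *Under Leapfrog, $\limsup_{\gamma\to0}\gamma^{-2/3}\mathbb E[\mathcal R]\le\mathbb E[\Lambda]<\infty$.*

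*Proof.* *Step 1: a pathwise bound.* We always have $R\lesssim Z$. We bound the regret from each activity in turn.

*Exceptional restorations.* There are $\lesssim Z/\omega$ of these, each of length $\lesssim\gamma Z^p$. Their regret is $\lesssim\gamma^{3/4}Z^{p+2}$.

*First and last levels.* Service in the first level has no regret, since every waiting job then has age $0$ or at least $a^*$, and $\nu((0,a^*))=0$. Service in the last level occurs only on the event $H_\gamma=\{Z^p>\gamma^{-2/3}\}$. Its regret is $\lesssim Z^2\mathbf 1_{H_\gamma}\le\gamma^{2/3}Z^{p+2}\mathbf 1_{H_\gamma}$.

*Completed passes.* For any pass, put
$$\sigma=\max_{[u,v]}\mu/\mu(u),\qquad f=\sigma\,\psi\big(A_n\bar b,\,c(v)M\big),$$
with $A_1=0$. We have $1\le\sigma\le1/(1-\rho)$, $n\le M\lesssim Z$ and $c(v)\lesssim Z^p$. Hence $f\lesssim Z^{1+2p/3}$.

The restoration before a full step has regret at most $\sigma\gamma c(v)M$. A completed pass delivers $n(v-u)$ units of service, so it has at most $n(v-u)/\Delta$ full steps. Jobs outside the pass have age at least $v$ and incur no regret during its service. By (5) and Lemma 3, the service regret is at most $n(v-u)A_n\bar b\Delta^2$.

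By (6), these two contributions total at most $\gamma^{2/3}n(v-u)f$. When $n=1$, both are zero.

*Abandoned passes and clean-ups.* At most $2Z$ passes are abandoned, each involving at most $Z$ jobs. A job is cleaned up only in a level where its pass was abandoned. So the total service in these actions is at most
$$\min(Z,\,2Z^2\omega)\lesssim Z^{4/3}\omega^{1/3}.$$
During this service, $R\lesssim Z\omega^2$ by (5), which gives regret $\lesssim Z^3\omega^3=\gamma^{3/4}Z^3$. Restorations before full steps add at most $\gamma^{2/3}f$ per unit of service. Their total is $\lesssim\gamma^{3/4}Z^{7/3+2p/3}\le\gamma^{3/4}Z^{p+2}$.

Let $f_\gamma(t)=f$ while a pass that will be completed is in progress, and $f_\gamma(t)=0$ otherwise. We have shown that, for a constant $C_1$,
$$\gamma^{-2/3}\mathcal R\le\int_0^\tau f_\gamma(t)\,dt+C_1Z^{p+2}\big(\gamma^{1/12}+\mathbf 1_{H_\gamma}\big)\lesssim Z^{p+2}.\tag{9}$$
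The bound on $f$ also applies to $\kappa$, so $\Lambda\lesssim Z^{p+2}$ is integrable.

*Step 2: convergence.* Fix an outcome. By (9), $\mathcal R\to0$ and hence $U\to0$. For small $\gamma$, Leapfrog thus serves the same jobs in its busy period as the Gittins schedule, and $\tau=B+U\to B$. Leapfrog serves the first level in order of arrival. By Lemma 2, its ages therefore converge uniformly on $[0,B]$ to the Gittins ages.

Departure times also converge. Let job $j$ leave the Gittins schedule at time $d<B$. By uniform convergence, it leaves under Leapfrog no earlier than $d-o(1)$. If $S_j\le a^*$, it is never interrupted, so it leaves by $d+o(1)$. If $S_j>a^*$, the Gittins schedule serves ages above $S_j$ just after $d$. Leapfrog then serves an age above $S_j+\omega$ by time $d+o(1)$, which it can do only after $j$ has left.

Fix a regular time $t$. For small $\gamma$, both systems contain the same jobs at $t$. Suppose a pass that will be completed is in progress at $t$, along some sequence $\gamma\to0$. Its jobs are within $\omega$ of the minimum age, so they are eventually among the $n$ jobs served by the Gittins schedule. Its level shrinks to their common age $a$. Therefore
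$$\sigma\to1,\qquad\bar b\to b(a),\qquad c(v)\to c(a),\qquad M\to M(t).$$
Since $A_n$ increases with $n$, we get $\limsup f_\gamma(t)\le\kappa(t)$.

The functions $f_\gamma$ are uniformly bounded for this outcome. The reverse Fatou lemma and (9) give $\limsup\gamma^{-2/3}\mathcal R\le\Lambda$. A second application, dominated by a multiple of $Z^{p+2}$, gives the claim for expectations. ∎

**Theorem 7 (Optimal mean response time).** *Under Assumptions 1 and 2, the constant $K$ in (7) is positive and finite, and*
$$\lim_{\gamma\to0}\frac{T^*(\gamma)-T_0}{\gamma^{2/3}}=\lim_{\gamma\to0}\frac{\mathbb E[T_{\mathrm{Leapfrog}}]-T_0}{\gamma^{2/3}}=K .$$

*Proof.* Lemmas 5 and 6 and the upper bound in (3) show that both limits superior are at most $K<\infty$. For the lower bound, choose admissible policies within $\gamma$ of $T^*(\gamma)$. The left side of (3) increases with $\mathbb E[\mathcal R]$, so Lemma 4 shows that both limits inferior are at least $K$.

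With positive probability, the first two jobs have sizes above $a^*+2$, the second arrives before time $1$, and no third job arrives before time $2a^*+4$. The Gittins schedule then shares the server between them over the ages $(a^*+1,a^*+2)$. As $h$ is strictly decreasing there, $\Lambda>0$. Hence $K>0$. ∎

### 4.4 Interpreting the Optimal Quantum

As the levels shrink, the quantum of Algorithm 1 takes the form (1). It grows as the cube root of the memory footprint. It also grows with $M$, because a restoration delays every job present.

For Lomax sizes with $h(a)=\alpha/(1+a)$, $\alpha>3$, and a linear footprint $c(a)=1+a$, formula (1) becomes
$$\Delta=(1+a)\left(\frac{12\,n\,(1-\rho_a)M\gamma}{\alpha\,(n-1)^2}\right)^{1/3}.$$
For given $n$ and $M$, the stopping points are then roughly geometrically spaced.

The memory capacity enters in two visible ways. When $\ell_C\ge a^*$, it is a breakpoint and hence one of Leapfrog's thresholds. Beyond it, $|h'|$ is multiplied by $\beta^2$, so the quantum jumps by the factor $\beta^{-2/3}$.

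**Remark 1.** Staggering affects the constant. Ordinary round robin, in which all jobs stop at the same ages, has disorder $(n-1)\Delta^2/12$ per unit of service. This is $2n/(n-1)$ times the leapfrog value, a factor of $4$ for two jobs.

## 5 Comparison with MLPT

A *multi-level policy* has a locally finite set of positive age thresholds. It selects the head of the lowest nonempty level and serves it without interruption until it completes or reaches the next threshold. Restoration may be charged at every threshold, or only when the job has been displaced; both variants appear in [1]. MLPT-$(\theta,k)$ is the case with thresholds $\theta,2\theta,\dots,(k-1)\theta$, where $k\le\infty$.

**Theorem 8 (The loss of multi-level policies).** *Under Assumptions 1 and 2, there is $\delta>0$ such that the following hold for every $\gamma\in(0,1]$.*

1. *Every admissible multi-level policy has $\mathbb E[T]\ge T_0+\delta\sqrt\gamma$.*
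2. *If $a^*>0$, every admissible MLPT-$(\theta,k)$ policy has $\mathbb E[T]\ge T_0+\delta$.*

*Proof.* By (3), it suffices to prove the corresponding lower bounds on $\mathbb E[\mathcal R]$. Let $u=a^*+1$ and $v=u+1$, and let $d$ be the number of thresholds in $(u,v)$.

Suppose first that a job running alone spends more than one time unit in restoration before reaching age $v$. With probability $\bar F(v)e^{-\lambda(v+1)}$, we have $S_1>v$ and no further arrival by time $v+1$. Then $\mathcal R\ge U\ge1$, and both claims follow. We may therefore assume that a lone job of size above $v$ reaches age $v$ by time $v+1$.

*Blocking.* The second arrival time has density at least $\lambda e^{-\lambda(v+1)}$ on $[0,v+1]$. Suppose $S_1>v$ and job 2 arrives while job 1 is served at an age in $(u,v)$. Job 2 then waits at least until job 1 reaches the next threshold or $v$, at regret rate at least $r(0,u)>0$.

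The thresholds cut $(u,v)$ into $d+1$ gaps, of lengths $\ell_i$. Integrating over the arrival time gives
$$\mathbb E[\mathcal R]\gtrsim\sum_i\ell_i^2\ge\frac1{d+1}.\tag{10}$$

*Restoration.* With probability $\bar F(v)^2(1-e^{-\lambda u})$, jobs 1 and 2 have sizes above $v$ and job 2 arrives before time $u$. At each threshold in $(u,v)$, the first of the two to reach it is displaced, since the other is in a lower level. Thus $U\ge d\gamma c(u)$ on this event, and $\mathbb E[\mathcal R]\gtrsim d\gamma$.

Since $\max\{1/(d+1),\,d\gamma\}\ge\sqrt{\gamma/2}$, the first claim follows.

*Equal quanta.* Let $a^*>0$. If $\theta\ge a^*/2$ or $d=0$, then $d\le1+2/a^*$, and (10) proves the second claim.

Otherwise $\theta<a^*/2$, and every positive multiple of $\theta$ below $u$ is a threshold. With probability bounded below, both jobs have sizes above $v$ and job 2 arrives while job 1 is served at an age in $(a^*/8,a^*/4)$. Job 1 then stops at a threshold $z\in(a^*/8,3a^*/4)$ and waits while job 2 advances from age $0$ to $z$. This gives
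$$\mathcal R\ge\frac{a^*}{8}\min_{[a^*/8,\,3a^*/4]}e>0.\qquad∎$$

By Theorems 7 and 8, the excess response time of the best multi-level policy is at least of order $\gamma^{-1/6}$ times that of Leapfrog. The second part of Theorem 8 has a simple cause. When the hazard rate first rises, a job needs one long initial quantum followed by many short ones, and a single parameter $\theta$ cannot provide both.

## 6 Conclusion

Under Assumptions 1 and 2, a small restoration cost raises the optimal mean response time by $(K+o(1))\gamma^{2/3}$. Leapfrog attains this by letting arrivals preempt promptly and staggering the quanta of tied jobs. Multi-level policies with uninterruptible quanta lose a strictly larger order.

The result is asymptotic at a fixed load. We have run no simulations and do not claim that Leapfrog beats MLPT at a particular value such as $\gamma=0.1$. The exact constant for hazard rates with several peaks remains open. In that case jobs of different ages can be tied, and the crossing problem of Lemma 3 loses its symmetry.
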